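\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dev}{\operatorname{dev}}

\begin{document}
\title{Guiding Vector Fields with a Prescribed Asymptotic Motion:\\
non-Holonomic Path-Following in Dimension at Least Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a loop in a manifold of dimension at least four, with a completely non-holonomic constraint of constant rank, and any admissible curve converging to the loop. We construct a smooth, time-invariant, admissible vector field on a punctured tubular neighborhood of the loop, \emph{every} trajectory of which eventually follows that curve. The accuracy, in position and in the $L^1$ norm of the velocity, can be prescribed. After slowing down, the field extends smoothly and makes the loop asymptotically stable. In particular, static feedback asymptotically attains the optimal open-loop length per lap along every trajectory. The time at which a trajectory starts to follow the curve is not uniform in the initial point. For contact constraints on $\R^3$, some curves cannot be followed in this way.
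\end{abstract}

\section{Introduction: Plans and Feedback under Velocity Constraints}

\subsection{Background and Setting}

A guiding vector field steers a robot towards a loop and around it, using only the current state \cite{Goncalves,YaoSF}. Under a velocity constraint the loop may be impossible to travel, and one asks instead for motions that approach it while circulating. Lin and Yao \cite{LinYao} look for general principles for this task, and solve it for a loop transverse to a contact constraint on $\R^3$. Their trajectories wind around the loop and advance through the curvature of the constraint, so each lap becomes more expensive as the error decreases.

For a single motion planned in advance, this expense has been studied at length. Jean \cite{Jean} found the order of the least length needed to follow a path within a sub-Riemannian tube. Exact constants and optimal motions are known for several classes of constraints \cite{GZ}; see \cite{JeanPrandi,MottaPrandi} for further references and for systems with drift.

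A vector field has to supply a motion through every point, and these motions must form a flow. This leads to topological obstructions \cite{Brockett,KK,Kvalheim}, which are commonly avoided by using time dependence \cite{Coron92} or additional states \cite{MorinSamson}. One would therefore expect a static guiding field, when it exists, to perform worse than the best plan along some of its trajectories. We show that in dimension at least four there is no such asymptotic loss.

Let $M$ be a smooth $n$-manifold and $\cD\subset\mathrm{T}M$ a smooth subbundle of rank $k$. A vector field, or a locally absolutely continuous curve, is \emph{admissible} if it is tangent to $\cD$. The constraint is \emph{completely non-holonomic} if admissible fields and their iterated brackets span $\mathrm{T}M$. The growth vector is allowed to vary.

\begin{assumption}\label{ass}$ $
\begin{enumerate}
\item $n\ge4$, and $\cD$ is completely non-holonomic.
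\item $\cP$ is a compact connected submanifold without boundary, of codimension at least $2$. The set $\cU$ is an open tubular neighborhood of $\cP$, identified with the normal bundle, and $\cU_*=\cU\setminus\cP$.
\item On $\cU_*$, the inward radial field is homotopic through nowhere-zero fields to an admissible field.
\end{enumerate}
\end{assumption}

The last condition holds for \emph{every} embedded loop, transverse or not. For other $\cP$ it is necessary for the existence of any smooth admissible field making $\cP$ asymptotically stable. Both facts are checked in Subsection \ref{sub:just}.

\subsection{Plans and the Main Problem}

\begin{defn}
A \emph{plan} is an admissible curve $\gamma:[0,\infty)\to M$ with $\mathrm{dist}(\gamma(t),\cP)\to0$. A \emph{height function} is a smooth proper submersion $h:\cU_*\to\R$ such that $h(p)\to+\infty$ exactly when $p\to\cP$.
\end{defn}

A plan may stop, reverse, cross itself or meet $\cP$. A height function that increases along a flow plays the role of a strict Lyapunov function. To compare curves, embed $M$ in a Euclidean space and put
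\[
\dev_j(p,\gamma)=\max_{[j,j+1]}|p-\gamma|+\int_j^{j+1}|\dot p-\dot\gamma|\,dt,\qquad j=0,1,2,\dots
\]

\begin{problem}\label{prob}
Given a plan $\gamma$ and tolerances $\eta_j>0$, find a smooth admissible field $\cX$ on $\cU_*$ such that

1) $\cX h>0$ for some height function $h$;

2) every trajectory $p(t)$ of $\cX$ exists for all $t\ge0$, and there are $t_0,j_0$, depending on the trajectory, with
\begin{equation}\label{eq:follow}
\dev_j\big(p(\cdot+t_0),\gamma\big)<\eta_j\qquad\text{for all }j\ge j_0 .
\end{equation}
\end{problem}

If $\cP$ is a loop, $\gamma$ circulates along it and $\eta_j\to0$, then 2) contains the convergence and circulation required in \cite{LinYao}.

\subsection{First Analysis and the Main Result}

It is natural to try to make a thin open tube around $\gamma$ forward invariant and to lead all trajectories into it. This cannot succeed. By compactness, the trajectories issuing from one level set of $h$ would all enter the tube before a common time, and the tube would contain a punctured neighborhood of $\cP$.

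We therefore let trajectories leave the tube, and arrange that each one stays inside from some time on. The space of orbits is a closed manifold, so it does not fit into a cross-section of the tube. It is, however, an increasing union of compact sets each of which does fit. Turning this observation into an admissible flow gives our main result.

\begin{thm}[Main Result]\label{thm:main}
Under Assumption \ref{ass}, Problem \ref{prob} has a solution $\cX$ for every plan and all tolerances. Moreover, there is a smooth function $f:\cU_*\to(0,1]$ such that $f\cX$, extended by zero, is smooth on $M$ and makes $\cP$ asymptotically stable with basin $\cU$.
\end{thm}

Now let $\cP$ be a loop with angular coordinate $\theta$, extended to $\cU$ by the bundle projection. Fix a point $o\in\cP$, a sub-Riemannian metric on $\cD$, and any distance $d$ inducing the topology of $M$, for example a Riemannian or the sub-Riemannian one. Let $L(\varepsilon)$ be the infimum of the lengths of admissible loops based at $o$ that lie in $\cU\cap\{d(\cdot,\cP)<\varepsilon\}$ and have $\int d\theta=2\pi$. This is the open-loop cost of one lap with error less than $\varepsilon$.

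\begin{cor}\label{cor:cost}
Let $\cP$ be an embedded loop, $n\ge4$, and $\cD$ completely non-holonomic. Let $\varepsilon_j,\delta_j>0$ with $\varepsilon_j\to0$. There is a smooth admissible field on $M$ making $\cP$ asymptotically stable with basin $\cU$, such that every trajectory in $\cU_*$ consists, after an initial segment, of consecutive arcs $\lambda_j$, $j\ge j_0$, with
\[
\max_{\lambda_j}d(\cdot,\cP)<\varepsilon_j,\qquad
\Big|\int_{\lambda_j}d\theta-2\pi\Big|<\delta_j,\qquad
\big|\mathrm{length}(\lambda_j)-L(\varepsilon_j)\big|<\delta_j .
\]
\end{cor}

The restriction on the dimension in Theorem \ref{thm:main} cannot be removed.

\begin{prop}\label{prop:three}
For every contact constraint on $\R^3$ and every embedded loop $\cP$, there are a circulating plan and tolerances for which Problem \ref{prob} has no solution.
\end{prop}
\begin{proof}
This is proved in Appendix B.
\end{proof}

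\begin{rem}
For a loop and a completely non-holonomic constraint in dimension three, one virtual coordinate $w$, as in \cite{YaoSF}, restores the conclusion. Indeed, Theorem \ref{thm:main} applies to $M\times\R$, $\cD\oplus\R\partial_w$ and $\cP\times\{0\}$.
\end{rem}

\begin{rem}
Theorem \ref{thm:main} is an existence result. It gives no uniform bound on $j_0$, and we do not claim that \eqref{eq:follow} survives perturbations of $\cX$. The timing of the plan is reproduced by $\cX$, while $f\cX$ traces the same curves more slowly.
\end{rem}

\section{Preparation and Layout}

\subsection{Justification of Assumption \ref{ass} and Corollary \ref{cor:cost}}\label{sub:just}

Let $\cP$ be a loop. A lift of $\partial_\theta$ to $\cU$ has no zeros and is nowhere parallel to the radial field, so the two are homotopic on $\cU_*$. Since $\cU\simeq S^1$ and $k\ge2$, there is a nowhere-zero admissible field on $\cU$. Any two nowhere-zero fields on $\cU$ are homotopic, because $S^{n-1}$ is simply connected. This verifies Assumption \ref{ass}.3.

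Kvalheim \cite[Theorem 1]{Kvalheim} proves that two smooth fields making the same compact set asymptotically stable are homotopic, through nowhere-zero fields, on a punctured neighborhood of it. As $\cU_*$ deformation retracts into any such neighborhood, Assumption \ref{ass}.3 is necessary for stabilization.

\begin{proof}[Proof of Corollary \ref{cor:cost}]
Chow's theorem, applied in small open sets along $\cP$, gives $L(\varepsilon)<\infty$. Choose a lap with error less than $\varepsilon_j$ and length less than $L(\varepsilon_j)+\delta_j$, and parametrize it by $[j,j+1]$. These laps form a plan. The three inequalities are open conditions with respect to $\dev_j$ and do not depend on the parametrization. Apply Theorem \ref{thm:main} with small $\eta_j$.
\end{proof}

For example, suppose $\cD$ is equiregular, $d$ is the sub-Riemannian distance, and the tangent of $\cP$ everywhere requires brackets of length exactly $s\ge2$. Jean's estimate \cite{Jean}, recalled in \cite[Theorem 1.1]{JeanPrandi}, gives $L(\varepsilon)=O(\varepsilon^{1-s})$. With $\varepsilon_j=\delta_j=2^{-j}$, every trajectory in Corollary \ref{cor:cost} has error $O(\ell^{-1/(s-1)})$ after travelling a length $\ell$.

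\subsection{Prerequisites}

We use general position, isotopy extension and smooth triangulations without further comment; see \cite{Hirsch} for the first two.

\begin{defn}
A vector field $X$ is \emph{regular} if it is admissible, has no zeros, and the vectors $\mathrm{ad}_X^iW$, with $i\ge0$ and $W$ admissible, span the tangent space at every point.
\end{defn}

Regularity is open in the Whitney $C^\infty$ topology, and is unchanged when $X$ is multiplied by a positive function. In a flow box with coordinates $(x,v)\in\R\times\R^{n-1}$ and $X=\partial_x$ admissible, write
\[
\cD=\R\partial_x\oplus E_x(v),\qquad E_x(v)\subset\R^{n-1}.
\]
If $X$ is regular, then
\begin{equation}\label{eq:span}
\sum_{x\in J}E_x(v)=\R^{n-1}\qquad\text{for every $v$ and every nontrivial interval $J$.}
\end{equation}

Coron proved that, for a generic feedback without zeros, the linearizations along the closed-loop trajectories have the same strong accessibility algebra as the system. We need the following special case.

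\begin{thm}[Coron \cite{Coron94}]\label{thm:coron}
If $\cD$ is completely non-holonomic, then regular fields are dense among nowhere-zero admissible fields in the Whitney $C^\infty$ topology.
\end{thm}

If the given field is already regular near a closed set, a cutoff and openness allow us to leave it unchanged near that set.

\subsection{Layout of the Paper}

Section \ref{sec:flow} provides a tool for making a flow admissible by a change of variables. Section \ref{sec:tube} builds an admissible tube around the plan, and an isotopy that gathers all orbits into it. Section \ref{sec:proof} combines the two. The appendices contain the approximation of a plan by an embedded curve, and the proof of Proposition \ref{prop:three}.

The closest published or posted relatives of Section \ref{sec:flow} that we draw on for ideas are Gromov's convex integration \cite{Gromov}, the realization of diffeomorphisms by time-dependent admissible fields due to Agrachev and Caponigro \cite{AC}, and the $h$-principle for regular horizontal knots in dimension at least four due to Mart\'inez-Aguinaga and del Pino \cite{MdP}. Their theorems are not used in the proofs.

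\section{Making a Flow Admissible}\label{sec:flow}

Throughout this section $n\ge4$ and $\cD$ is completely non-holonomic.

\begin{thm}\label{thm:conj}
Let $Y_s$, $s\in[0,1]$, be a smooth homotopy of nowhere-zero vector fields on an $n$-manifold, independent of $s$ outside a compact set. If $Y_0$ is regular, then $\varphi_*Y_1$ is regular for some compactly supported diffeomorphism $\varphi$.
\end{thm}

\subsection{Passages and Their Holonomy}

A \emph{passage} is a nowhere-zero field on $Q=(0,1)\times\R^{n-1}$ that equals $\partial_x$ outside a compact set, and all of whose orbits run from $x=0$ to $x=1$. Its \emph{holonomy} sends the entry point of an orbit to its exit point. A small perturbation of a passage, supported in a fixed compact set, is a passage with nearby holonomy.

If two passages have the same holonomy, a compactly supported diffeomorphism of $Q$ carries one to a positive multiple of the other. To obtain it, match the orbits with the same entry point, by a reparametrization that is the identity near both faces.

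Let $\mathcal G$ be the group of end maps of compactly supported isotopies of $\R^{n-1}$.

\begin{prop}\label{prop:hol}
If $\partial_x$ is regular on $Q$, then every $\psi\in\mathcal G$ is the holonomy of a regular passage.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:conj}]
Call a field $Y$ realizable if it is regular for $\varphi^*\cD$, for some compactly supported $\varphi$. Suppose $Y$ is realizable, and $Y'$ differs from $Y$ only on a compact subset of a flow box of $Y$, in which $dx(Y')>0$. Then $Y'$ is a passage with holonomy in $\mathcal G$. Proposition \ref{prop:hol}, applied to $\varphi^*\cD$, gives a regular passage with the same holonomy. Hence $Y'$ is realizable.

Fix $s_0$. Cover the support of the homotopy by finitely many flow boxes of $Y_{s_0}$, and take a subordinate partition of unity $\chi_i$ on that support. For $s,s'$ near $s_0$, consecutive members of the sequence
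\[
Y_s+(\chi_1+\dots+\chi_i)(Y_{s'}-Y_s),\qquad i=0,1,2,\dots,
\]
are related as $Y$ and $Y'$ above, since flow boxes persist under small perturbations. Thus the set of $s$ for which $Y_s$ is realizable is open and closed.
\end{proof}

Proposition \ref{prop:hol} follows from an approximate version.

\begin{lem}\label{lem:approx}
Let $\partial_x$ be regular on $Q$ and $\psi\in\mathcal G$. For some compact $K$, the map $\psi$ is a $C^\infty$ limit of holonomies of admissible passages, each equal to $\partial_x$ outside a compact subset of $(0,\frac12)\times K$.
\end{lem}

\begin{proof}[Proof of Proposition \ref{prop:hol}]
After enlarging $K$, Theorem \ref{thm:coron} lets us take the passages of Lemma \ref{lem:approx} regular. It remains to realize, within $x>\frac12$, every $\psi'$ supported in $K$ and sufficiently $C^\infty$ close to the identity.

By \eqref{eq:span}, there are sections $e_1,\dots,e_r$ of $E$, compactly supported in $\{x>\frac12\}$, whose integrals $\int e_i(x,v)\,dx$ span $\R^{n-1}$ for each $v\in K$. Let $H_x(v;\lambda)$ be the solution of $dv/dx=\sum\lambda_ie_i$ starting at $v$. Then $\partial_\lambda H_1(v;0)$ is onto. The implicit function theorem gives a smooth $\lambda(v,v')$, for $v$ near $K$ and $v'$ near $v$, with
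\[
H_1(v;\lambda(v,v'))=v',\qquad\lambda(v,v)=0 .
\]
The map $(x,v)\mapsto\big(x,H_x(v;\lambda(v,\psi'v))\big)$ is $C^\infty$ close to the identity and equals it for $v\notin K$. It is therefore a diffeomorphism. It carries $\partial_x$ to an admissible passage with holonomy $\psi'$, which is regular because it is close to $\partial_x$.
\end{proof}

The rest of this section proves Lemma \ref{lem:approx}.

\subsection{Reduction to Increasing Families of Graphs}

Put $q=n-2\ge2$. Near each point of $\R^{n-1}$ choose coordinates $(y,z)\in\R\times\R^q$ that cover the box $\{|y|\le1,\ |z|\le10\}$ and place the point at $(-\frac12,0)$. We may arrange that, for $x$ near $\frac14$, the space $E_x$ has on this box a frame
\[
\partial_y+A_0\cdot\partial_z,\quad A_1\cdot\partial_z,\ \dots,\ A_{k-2}\cdot\partial_z,\qquad\textstyle\sum|A_i|\le1 .
\]
The bound is obtained by rescaling $y$ and the frame. By the fragmentation lemma \cite{Banyaga}, $\psi$ is a product of end maps of isotopies, each compactly supported in one of finitely many sets $\{-1<y<0,\ |z|<1\}$. Assign to the factors consecutive disjoint open $x$-intervals near $\frac14$. It suffices to treat one factor, again called $\psi$, within its interval $J'$. Fix a nontrivial compact interval $J\subset J'$.

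Set $A=A_0+\sum_{i\ge1}\cos(iNx)A_i$. For large $N$, the values $A(x,y,z)$, $x\in J$, affinely span $\R^q$ at each point of the box. Otherwise a limit as $N\to\infty$ gives a point $(y,z)$ and a unit covector $\omega$ for which
\[
\omega\Big(A_0(x,y,z)+\sum\cos(is)A_i(x,y,z)\Big)
\]
is a constant $c$ for $(x,s)\in J\times\R$. Then $\omega\,dz-c\,dy$ annihilates every $E_x$, $x\in J$, contrary to \eqref{eq:span}. Fix such an $A$.

Let $\mathsf x:\R/\mathbb Z\to J$ be smooth, onto, and constant near $0$. Replace $z$ by the value at $y=-1$ along the solutions of
\[
dz/dy=\int_0^1A(\mathsf x(s),y,z)\,ds .
\]
Since $|A|\le1$, this gives coordinates on $[-1,1]\times\{|z|<7\}$, and the isotopy of $\psi$ is supported in $(-1,0)\times\{|z|<2\}$. Keep the name $A$ for the slope in these coordinates. Multiply it by a compactly supported cutoff in $z$, equal to $1$ for $|z|\le6$, so that all flows below are defined on $\R^q$. We now have:
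\begin{itemize}
\item $\int_0^1A(\mathsf x(s),y,z)\,ds=0$ everywhere;
\item for $|z|\le6$, the field $\partial_y+A\cdot\partial_z$ is admissible, and the vectors $A(x,y,z)$, $x\in J$, span $\R^q$.
\end{itemize}

For a function $g(y,z)$ with values in $J'$, put
\[
L_g=\partial_y+A(g(y,z),y,z)\cdot\partial_z .
\]
By the \emph{flow of $g$} we mean the family of diffeomorphisms of $\R^q$ generated by $dz/dy=A(g,y,z)$.

\begin{lem}\label{lem:graph}
Let $g_\tau$, $\tau\in[0,\tau_0]$, be a smooth family of such functions with $\partial_\tau g_\tau\ge0$. Let $u$ be smooth and compactly supported in $(0,\tau_0)\times(-1,1)\times\{|z|<6\}$. Then the end map of the time-dependent field $uL_{g_\tau}$ is a $C^\infty$ limit of holonomies of admissible passages that equal $\partial_x$ outside $J'\times[-1,1]\times\{|z|\le6\}$.
\end{lem}
\begin{proof}
For small $\nu>0$, the map $(\tau,y,z)\mapsto(g_\tau+\nu\tau,y,z)$ is an embedding. It carries $\partial_\tau+uL_{g_\tau+\nu\tau}$ to a nowhere-zero combination of $\partial_x$ and $\partial_y+A\cdot\partial_z$. Where $u=0$, this is a positive multiple of $\partial_x$. Rescale it and extend it by $\partial_x$. The result is an admissible passage whose holonomy is the end map of $uL_{g_\tau+\nu\tau}$. Let $\nu\to0$.
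\end{proof}

\subsection{Two Averaging Lemmas}

\begin{lem}\label{lem:avg1}
There is $\kappa\in(0,\frac14)$ with the following property. Let $I=[\alpha,\beta]\subset[-1,1]$, and let $w(y,z)\in\R^q$ be smooth, with $|w|\le\kappa$ and compact support in $(\alpha,\beta)\times\{|z|\le5\}$. Then there are smooth $g_N:I\times\R^q\to J$, equal to $\mathsf x(0)$ near $y=\alpha,\beta$, whose flows converge to the flow of $dz/dy=w$ in $C^1(\R^q)$, uniformly in $y$. Along each solution, $g_N$ takes every value of $J$ on each $y$-interval of length $2|I|/N$.
\end{lem}
\begin{proof}
Write $A(s)=A(\mathsf x(s),y,z)$. The matrix $W=\int_0^1A(s)A(s)^{\mathsf T}ds$ is uniformly positive definite for $|z|\le6$. For small $\kappa$, the function
\[
\varrho(s)=1+\langle W^{-1}w,A(s)\rangle
\]
is positive; we set $\varrho=1$ where $w=0$. It satisfies $\int_0^1\varrho=1$ and $\int_0^1\varrho A=w$. Let $\sigma(\cdot;y,z)$ be the inverse of $s\mapsto\int_0^s\varrho$, and define
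\[
g_N=\mathsf x\big(\sigma(N(y-\alpha)/|I|;y,z)\big).
\]
The mean of $A(g_N,y,z)$ over the fast variable is $w$. The classical averaging theorem, applied to the equation together with its variational equation, gives the convergence. The other claims hold because $\sigma$ fixes the integers, and is the identity where $w=0$.
\end{proof}

\begin{lem}\label{lem:avg2}
Let $V_\tau$, $\tau\in[0,\tau_0]$, be a smooth time-dependent field in the variables $(y,\zeta)$, with compact support in $(-1,0)\times\{|\zeta|<3\}$. There is $R>0$ with the following property. Suppose $a(\tau,y,\zeta)\in\R^q$ is smooth, has compact support in $[0,\tau_0]\times(0,1)\times\{|\zeta|<5\}$, and satisfies
\begin{equation}\label{eq:hull}
\mathrm{conv}\{a(\tau,y,\zeta):y\in(0,1)\}\supset\{|\cdot|\le2R\}\qquad\text{for all $\tau$ and all }|\zeta|\le3 .
\end{equation}
Then the end map of $V$ is a $C^\infty$ limit of end maps of fields $u\partial_y+a\cdot\partial_\zeta$, with $u$ compactly supported in $(0,\tau_0)\times(-1,1)\times\{|\zeta|<5\}$.
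\end{lem}
\begin{proof}
Let $\mathcal H$ be the group of diffeomorphisms that preserve $\zeta$ and are compactly supported in $(-1,1)\times\{|\zeta|<5\}$. The straight-line isotopy shows that each $H\in\mathcal H$ is approximated by using a large $u$ for a short time. Applying $H$ before, and $H^{-1}$ after, a time interval with $u=0$ replaces $a\cdot\partial_\zeta$ by its pull-back under $H$. The $\zeta$-component of this pull-back is $a\circ H$.

By the Trotter product formula, we can thus approximate the flow of any convex combination of these pull-backs, plus any compactly supported multiple of $\partial_y$. By compactness of $[0,\tau_0]$, it suffices to show for fixed $\tau$ that the $\zeta$-component $V^\zeta$ of $V_\tau$ is a $C^\infty$ limit of convex combinations of the functions $a\circ H$.

Let $\mathbf e_i$ be the standard basis of $\R^q$. Write $V^\zeta=\sum(V_i^+-V_i^-)\mathbf e_i$, with $V_i^\pm\ge0$ smooth in all variables and supported in a fixed compact subset of $(-1,0)\times\{|\zeta|<3\}$. Choose a smooth probability density $\rho$, compactly supported in $(-1,0)$, that equals a constant $\rho_0>0$ near the $y$-projection of this subset.

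Let $[\alpha,\beta]\subset(0,1)$ contain the $y$-support of $a$ in its interior. By \eqref{eq:hull}, there are smooth $m_i^\pm(y,\zeta)\ge0$, for $|\zeta|\le3$, with
\[
\int_\alpha^\beta m_i^\pm\,dy=\frac1R,\qquad\int_\alpha^\beta a\,m_i^\pm\,dy=\pm\mathbf e_i .
\]
Indeed, locally in $\zeta$ one uses finitely many bumps with smooth positive weights, and these conditions are preserved by partitions of unity in $\zeta$. For small $\delta>0$ put
\[
m(y',y,\zeta)=\frac1{\rho_0}\sum_{i,\pm}V_i^\pm(y',\zeta)\,m_i^\pm(y,\zeta),\qquad
S(y',y,\zeta)=y'-\int_\alpha^y\big(m(y',t,\zeta)+\delta\big)dt .
\]
The integral of $m$ and its $y'$-derivative are at most $C/R$ in absolute value, where $C$ depends only on $V$. So for large $R$ and small $\delta$:
\begin{itemize}
\item $S$ is close to $y'$, with $\partial_{y'}S>0$ and $\partial_yS<0$;
\item $\rho(S)=\rho_0$ wherever $m\ne0$.
\end{itemize}

For $s\in\operatorname{supp}\rho$, the equation $S=s$ defines an increasing embedding $y\mapsto y'$ of $[\alpha,\beta]$ into $(-1,0)$. Extend it to a compactly supported diffeomorphism of $(-1,1)$, smoothly in $(s,\zeta)$. Outside a ball containing the $\zeta$-support of $a$, interpolate linearly to the identity. Let $H_s\in\mathcal H$ be the inverse of the resulting map. The substitution $s=S(y',y,\zeta)$ gives
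\[
\int(a\circ H_s)(y',\zeta)\rho(s)\,ds=\int_\alpha^\beta a\,\rho(S)(m+\delta)\,dy
=V^\zeta(y',\zeta)+\delta\int_\alpha^\beta a\,\rho(S)\,dy .
\]
The last term tends to $0$ in $C^\infty$ as $\delta\to0$. Approximating the integral in $s$ by Riemann sums finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:approx}}

We shall build an increasing family $g_\tau$ that changes very little. In coordinates that straighten $L_{g_\tau}$, its effect will nevertheless be large enough for \eqref{eq:hull}, because we first contract the $z$-directions.

\subsubsection*{Step 1: Centers and intervals}

There is a number $l=l(q)$ with the following property. For every small $r$, the ball $\{|z|\le3\}$ is covered by the $r$-balls about the points of finite sets $\Lambda_1,\dots,\Lambda_l\subset\{|z|\le3+r\}$, and the $3r$-balls about the points of any one $\Lambda_j$ are disjoint. To see this, split a cubic lattice into cosets of a sublattice.

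Fix $r<\kappa/(100l)$. Put $I_0=[-1,0]$, and cut $[0,1]$ into equal consecutive intervals $I_1',I_1,\dots,I_l',I_l$.

\subsubsection*{Step 2: The function $g$ on $I_0,\dots,I_l$}

Call a finite sequence $b_i\in\R^q$ \emph{surrounding} if there are $\mu_i>0$ with $\sum\mu_ib_i=0$, such that $0$ is interior to the convex hull of the partial sums. Such vectors span $\R^q$, so the condition is open. An example is
\begin{equation}\label{eq:sur}
\mathbf e_1,-\mathbf e_1,-\mathbf e_1,\mathbf e_1,\ \dots,\ \mathbf e_q,-\mathbf e_q,-\mathbf e_q,\mathbf e_q .
\end{equation}

Let $j\ge1$ and $z_*\in\Lambda_j$. Choose $y_1<\dots<y_{4q}$ inside the first half of $I_j$, and $x_i\in J$ with $\partial_xA(x_i,y_i,z_*)\ne0$. Since $q\ge2$, the group $SO(q)$ is connected and acts transitively on directions. Hence there is a path $O(y)\in SO(q)$, starting at the identity and stationary near the ends of this half, such that the vectors $O(y_i)^{-1}\partial_xA(x_i,y_i,z_*)$ have the directions \eqref{eq:sur}. This is the only place in this section where $n\ge4$ is needed.

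On the first half of $I_j$, let $w=O'O^{-1}(z-z_*)$ near each $z_*\in\Lambda_j$, cut off in a ball so small that $|w|\le\kappa$. On the second half, run the same motion backwards. Define $g$ on $I_j$ by Lemma \ref{lem:avg1} with $N$ large, and let $F_y$ be its flow from the left end of $I_j$. Set
\[
b(y)=dF_y(z_*)^{-1}\,\partial_xA\big(g(y,F_yz_*),y,F_yz_*\big).
\]
Along this solution, $g$ takes the value $x_i$ within $O(1/N)$ of $y_i$. After moving the $y_i$ to these points, the sequence $b(y_i)$ is surrounding.

On $I_0$, define $g$ by Lemma \ref{lem:avg1} with $w=0$. For $j=0,\dots,l$, the end map $\bar F_j$ of the flow across $I_j$ is as $C^1$ close to the identity as we wish. We may therefore assume that $\bar F_j^{-1}$ agrees on $\{|z|\le4\}$ with the end map of a unit-time isotopy, of speed at most $r$, supported in $\{|z|\le5\}$.

\subsubsection*{Step 3: An increasing family with the same end map}

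Write $I_j=[\alpha,\beta]$, with $j\ge1$. Take bumps $f_i(y)\ge0$ with disjoint supports near the $y_i$, so that the vectors $b_i=\int f_ib$ are surrounding, with weights $\mu_i$. Let $F_y(z;\lambda)$ be the flow of $g+\sum\lambda_if_i$. Then
\[
\partial_{\lambda_i}F_y(z_*;0)=dF_y(z_*)\int_\alpha^yf_ib .
\]
Thus $\partial_\lambda F_\beta(z_*;0)$ is onto and has $\mu$ in its kernel. The implicit function theorem gives a smooth $\lambda(z,t)$ near $(z_*,0)$ with
\[
F_\beta(z;\lambda(z,t))=\bar F_j(z),\qquad\lambda(z,0)=0,\qquad\partial_t\lambda(z_*,0)=\mu .
\]
Let $\chi\ge0$ equal $1$ near $z_*$ and be supported in a small ball on which $\partial_t\lambda_i(z,0)>\mu_i/2$. For small $\tau\ge0$ define
\[
F_y^\tau(z)=F_y\big(z;\lambda(z,\tau\chi(z))\big),\qquad
(g_\tau-g)(y,F_y^\tau z)=\sum_i\lambda_i(z,\tau\chi(z))f_i(y).
\]
Do this near all points of $\Lambda_j$ simultaneously, leaving $g$ unchanged elsewhere. The maps $F^\tau_y$ are diffeomorphisms, they form the flow of $g_\tau$, and $F^\tau_\beta=\bar F_j$.

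Put $a_j=-(dF_y^\tau)^{-1}\partial_\tau F_y^\tau$. This function vanishes for $y$ near $\alpha$ and $\beta$. At the point $(y,F^\tau_yz)$ we have
\[
\partial_\tau g_\tau=\sum_if_i\Big(\chi\,\partial_t\lambda_i+d_z\big[\lambda_i(z,\tau\chi(z))\big]\,a_j\Big).
\]
Here $|a_j|\le C\chi$ and $|d_z[\lambda_i(z,\tau\chi(z))]|\le C\tau$. Hence $\partial_\tau g_\tau\ge0$ for small $\tau$.

At $\tau=0$ and $z=z_*$, we have $a_j=-\sum\mu_i\int_\alpha^yf_ib$. As $y$ varies, this passes through the negatives of all partial sums of $\sum\mu_ib_i$. By continuity there is $c_0>0$ such that, for all $j\geq1$,
\begin{equation}\label{eq:small}
\mathrm{conv}\{a_j(\tau,y,z):y\in I_j\}\supset\{|\cdot|\le c_0\}\qquad\text{if }\tau\le c_0\text{ and }\mathrm{dist}(z,\Lambda_j)\le c_0 .
\end{equation}

\subsubsection*{Step 4: Contraction on $I_1',\dots,I_l'$}

Let $\varepsilon>0$ be small. Let $C_j$ be a diffeomorphism that is radial in the $3r$-ball about each $z_*\in\Lambda_j$, equals $z_*+\varepsilon(z-z_*)$ on the $2r$-ball, and is the identity outside the $3r$-balls. Put $C_0=\mathrm{id}$. The straight-line isotopy to $C_j$ has speed at most $3r$, whatever $\varepsilon$ is.

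On $I_j'$, run in succession the isotopy for $\bar F_{j-1}^{-1}$, the reversed isotopy for $C_{j-1}$, and the isotopy for $C_j$. By the choice of $r$, this can be done with speed at most $\kappa$. Define $g_\tau=g$ on $I_j'$ by Lemma \ref{lem:avg1}.

Let $T_j$ be the flow of $g_\tau$ from $y=-1$ to the left end of $I_j$. It does not depend on $\tau$, and we can make it as $C^1$ close to $C_j$ on $\{|z|\le3\}$ as we wish. So for small $\varepsilon$, each $\zeta$ with $|\zeta|\le3$ has an index $j$ such that
\begin{equation}\label{eq:contr}
\mathrm{dist}(T_j\zeta,\Lambda_j)\le c_0,\qquad\|dT_j(\zeta)\|\le2\varepsilon .
\end{equation}

\subsubsection*{Step 5: Conclusion}

Let $P^\tau_y$ be the flow of $g_\tau$ from $y=-1$, and put $\Phi_\tau(y,\zeta)=(y,P_y^\tau\zeta)$. This map carries $\partial_y$ to $L_{g_\tau}$. Since $\kappa<\frac14$, we may assume that it moves points by less than $1$. The flow of $(u\circ\Phi_\tau^{-1})L_{g_\tau}$ is $\Phi_\tau\Psi_\tau\Phi_0^{-1}$, where $\Psi_\tau$ is the flow of
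\[
u\partial_y+a\cdot\partial_\zeta,\qquad a=-(dP_y^\tau)^{-1}\partial_\tau P^\tau_y .
\]
For $y\in I_j$ with $j\ge1$, we have $a=dT_j(\zeta)^{-1}a_j(\tau,y,T_j\zeta)$. For all other $y$, we have $a=0$. By \eqref{eq:small} and \eqref{eq:contr}, the convex hull in \eqref{eq:hull} contains the ball of radius $c_0/(2\varepsilon)$.

We now fix the parameters in order. The map $\Phi_\tau\Phi_0^{-1}$ is given by $F^\tau_y(F_y^0)^{-1}$ over $I_1,\dots,I_l$, and is the identity elsewhere. It is independent of Step 4. Choose $\tau_0>0$ small enough for Step 3, and so that $\Phi_{\tau_0}\Phi_0^{-1}$ is as close to the identity as desired.

The map $\Phi_0^{-1}\psi\Phi_0$ involves $g$ only over $I_0$, so it too is independent of Step 4. It is the end map of a field $V_\tau$, $\tau\in[0,\tau_0]$, as in Lemma \ref{lem:avg2}. Take the corresponding $R$, and carry out Step 4 with $\varepsilon<c_0/(4R)$. Lemma \ref{lem:avg2} then gives functions $u$ for which
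\[
\Phi_{\tau_0}\Psi_{\tau_0}\Phi_0^{-1}\longrightarrow(\Phi_{\tau_0}\Phi_0^{-1})\circ\psi\qquad\text{in }C^\infty .
\]
By Lemma \ref{lem:graph}, the maps on the left are limits of holonomies of admissible passages supported over a fixed box. This proves Lemma \ref{lem:approx}, and with it Theorem \ref{thm:conj}. \qed

\section{Structure of $\cU_*$ along a Plan}\label{sec:tube}

Only the tail of $\gamma$ matters, and we may decrease the tolerances. So we assume that $\eta_j\to0$, and that every curve within these tolerances of $\gamma$ lies in $\cU$.

\subsection{An Admissible Tube}

Let $B$ be the closed unit ball in $\R^{n-1}$.

\begin{prop}\label{prop:tube}
There are a proper embedding $\Gamma:B\times[0,\infty)\to\cU_*$ and a regular field $Z$ near its image, such that $\Gamma_*\partial_t=Z$ and $\dev_j(\Gamma(v,\cdot),\gamma)<\eta_j$ for all $v$ and $j$.
\end{prop}
\begin{proof}
Take the curve $c$ of Lemma \ref{lem:core} in Appendix A. It converges to $\cP$, so it is properly embedded in $\cU_*$. On a neighborhood of $c$, extend its parameter to a function $t$ and its velocity to an admissible field $Z_0$ with $Z_0t=1$.

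Around $c([j,j+1])$, take flow-box coordinates $(t,v)$ for $Z_0$ with $c=\{v=0\}$. Any admissible variation of $c$ satisfies $\delta\dot v\in E_t(0)$. Since $c$ is controllable on $[j,j+1]$, these spaces span $\R^{n-1}$. Choose $j<t_1<\dots<t_{n-1}<j+1$ and sections $e_i(t,v)$ of $E$ such that the fields $\bar e_i=e_i(t_i,\cdot)$ form a basis at $v=0$. Introduce coordinates $\xi$ near $0$ by
\[
v=e^{\xi_1\bar e_1}\circ\dots\circ e^{\xi_{n-1}\bar e_{n-1}}(0).
\]

On $\{\xi_1=\dots=\xi_{i-1}=0\}$ we have $\bar e_i=\partial/\partial\xi_i$. On this set, the flow of $-\xi_i\bar e_i$ for time $s_i$ multiplies $\xi_i$ by $e^{-s_i}$, along a path of length $O(|\xi_i|)$. Apply these flows in the order $i=1,\dots,n-1$, choosing the times $s_i$ sufficiently large in the reverse order. By continuous dependence, the composition carries the cube $\{\max|\xi_i|\le r\}$ into any prescribed neighborhood of $0$. The paths have length at most $Cr$, where $C$ and the allowed range of $r$ do not depend on that neighborhood.

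The same holds for the admissible field
\[
Z=\partial_t-\sum_i\beta_i(t)\,\xi_i\,e_i,
\]
with the sum cut off away from the cube, if the bumps $\beta_i\ge0$ have integrals $s_i$ and are concentrated sufficiently near $t_i$. Its trajectories from the cube have $\dev_j(\cdot,c)\le C'_jr$, with $C_j'$ again independent of the prescribed neighborhood.

First choose for every $j$ a cube $Q_j\subset\{t=j\}$ of radius $r_j$ with $C_j'r_j<\eta_j/2$. Then choose $Z$ in the $j$-th box so that it carries $Q_j$ into the interior of $Q_{j+1}$. These are open conditions on a locally finite family of compact sets. By Theorem \ref{thm:coron} we may make $Z$ regular, and then restore $Zt=1$ by rescaling.

Let $\Gamma$ be the flow of $Z$ from a closed ball in $Q_0$. It is an injective immersion because $Zt=1$. It is proper because its curves tend to $\cP$ uniformly.
\end{proof}

\subsection{A Height Function Increasing along the Tube}

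The next proof uses the classical fact that rays do not knot in dimension at least four; compare \cite{CKS}.

\begin{prop}\label{prop:straight}
There are a closed connected manifold $\Sigma$, an identification $\cU_*=\Sigma\times\R$ whose second coordinate $h$ is a height function, a field $Y=\lambda\partial_h$ with $\lambda>0$, and an open disc $\Delta\subset\Sigma$, such that:
\begin{enumerate}
\item $Y$ is homotopic to the inward radial field through nowhere-zero fields;
\item $Y=Z$ on $\Delta\times(-1,\infty)$, and each vertical half-line in this set is a tail of some curve $\Gamma(v,\cdot)$.
\end{enumerate}
\end{prop}
\begin{proof}
Start with the radial product structure of $\cU_*$ and its height function $h_0$. We first make $h_0$ increase along a tail of the ray $\Gamma(0,\cdot)$ by an ambient isotopy.

For $n\ge4$, a generic one-parameter family of curves has neither double points nor singular points. So a homotopy of a compact subarc of the ray, fixed near its ends and lying in an open slab $\{a<h_0<b\}$, can be perturbed to an isotopy of the ray. This extends to an ambient isotopy compactly supported in the slab.

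Choose levels $a_i\to\infty$. For each one, take a compact subarc whose interior contains all intersections of the ray with that level. If the $a_i$ are sparse enough, these subarcs can be placed in disjoint slabs. Deforming their $h_0$-components and using the preceding paragraph, we arrange that the ray crosses each level $a_i$ exactly once, transversally. Repeat the argument in the disjoint slabs between consecutive levels, now making the $h_0$-component strictly increasing.

Composing $h_0$ with the resulting diffeomorphism gives a height function $h_1$ with $\frac d{dt}h_1(\Gamma(0,t))>0$ for $t\ge t_1$. If $\epsilon(t)>0$ and $|\epsilon'(t)|$ are small enough, then $h_1$ has positive derivative along all the curves
\[
t\mapsto\Gamma(\epsilon(t)v,t),\qquad|v|\le\tfrac12,\quad t\ge t_1+1 .
\]
There is a diffeomorphism supported in the tube, preserving $t$ and isotopic to the identity, which sends $\Gamma(v,t)$ to $\Gamma(\epsilon(t)v,t)$ for these $v,t$. Let $h$ be the composition of $h_1$ with it. Then $Zh>0$ on this part of the tube.

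By a partition of unity, choose $Y$ with $Yh>0$ everywhere, and with $Y=Z$ for $|v|\le\frac13$, $t\ge t_1+2$. Since $h$ differs from $h_0$ by a diffeomorphism isotopic to the identity, claim 1 holds.

As $h$ is proper, each orbit of $Y$ crosses each level once. This identifies $\cU_*$ with $\Sigma\times\R$, where $\Sigma$ is a level set. It is connected because $\cU_*$ is. Let $\Delta$ be the set of orbits through $\Gamma(\{|v|<\frac13\}\times\{t_1+2\})$. Each of them meets this disc only once, so $\Delta$ is an open disc. Adding a constant to $h$ gives claim 2.
\end{proof}

\subsection{Gathering All Orbits into a Disc}

A flow on the circle with a single rest point brings every point close to the rest point, although it does not do so uniformly. The following lemma is a version of this familiar example on any closed connected manifold. In it, each point eventually stops moving.

\begin{lem}\label{lem:gather}
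Let $\Sigma$ be a closed connected manifold of dimension at least $2$, and $\Delta'\subset\Sigma$ a nonempty open set. There are compact sets $K_0\subset K_1\subset\cdots$ with $\bigcup K_i=\Sigma$, and a smooth family of diffeomorphisms $G_h$, $h\in\R$, such that for each $i$:
\begin{enumerate}
\item $G_i(K_i)\subset\Delta'$;
\item $\partial_hG_h=0$ on a neighborhood of $K_i\times[i,\infty)$.
\end{enumerate}
\end{lem}
\begin{proof}
A smooth triangulation splits $\Sigma$ into finitely many disjoint open simplices. Identify each of them, as a submanifold, with some $\R^d$, $d\ge0$. Let $K_i$ be the union of their closed balls of radius $i$. These compact sets increase to $\Sigma$.

The set $K_0$ is finite, so there is a diffeomorphism $G_0$ carrying it into $\Delta'$. Put $G_h=G_0$ for $h\le0$.

Suppose $G_i$ has been constructed. The open set $G_i^{-1}(\Delta')$ contains $K_i$, and hence the closed balls of radius $i+\delta$ for some $\delta\in(0,1)$. In each simplex of positive dimension, take an inward radial field supported in the shell $\{i+\delta/2\le|x|\le i+2\}$, whose time-one map carries the ball of radius $i+1$ into the ball of radius $i+\delta$.

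The closed balls of radius $i+2$ in different simplices are disjoint compact sets. So these fields extend to one vector field on $\Sigma$ that vanishes near $K_i$. Let $\phi_s$ be its flow. For $h\in[i,i+1]$ put
\[
G_h=G_i\circ\phi_{s(h)},
\]
where $s=0$ near $i$ and $s=1$ near $i+1$. Then $G_{i+1}(K_{i+1})\subset\Delta'$. The family is stationary near every integer, and is stationary near $K_i$ at all stages from the $i$-th on.
\end{proof}

\section{Path-Following with a Prescribed Plan: Proof of Theorem \ref{thm:main}}\label{sec:proof}

We use the notation of Proposition \ref{prop:straight}. Choose an open disc $\Delta'$ with closure in $\Delta$, and put $T=\overline{\Delta'}\times[0,\infty)$.

\subsection{A Model Flow without the Constraint}

Take $G_h$ and $K_i$ from Lemma \ref{lem:gather}, and define
\[
\Theta(\sigma,h)=(G_h\sigma,h),\qquad Y_1=\lambda\,\Theta_*\partial_h,\qquad
\mathcal S=\bigcup_{i\ge0}G_i(K_i)\times[i,\infty).
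\]
The set $\mathcal S$ is closed in $\cU_*$ and contained in $T$. We have $Y_1h=\lambda>0$ everywhere, and $Y_1=Y=Z$ near $\mathcal S$.

The orbits of $Y_1$ are the curves $h\mapsto(G_h\sigma,h)$. Every $\sigma$ belongs to some $K_i$, and for $h\ge i$ its orbit is the vertical half-line $\{G_i\sigma\}\times[i,\infty)$. Thus
\begin{equation}\label{eq:capture}
\text{every orbit of $Y_1$ ends in a half-line of $\mathcal S$ that is a tail of some }\Gamma(v,\cdot).
\end{equation}

\subsection{A Homotopy That Is Stationary near $\mathcal S$}

Consider the bundle over $\cU_*$ whose fiber at $p$ is the space of paths in $\mathrm T_pM\setminus0$ from $\cD_p\setminus0$ to $Y(p)$. Its fibers are path connected, since $S^{k-1}$ is connected and $S^{n-1}$ is simply connected. By Assumption \ref{ass}.3 and Proposition \ref{prop:straight}, it has a section.

Over $\Delta\times(-1,\infty)$ the field $Y$ is admissible, so the constant paths give a second section there. This set is contractible, so the two sections are homotopic over it. Using a cutoff and smoothing, we obtain a nowhere-zero admissible field $Y_0$, and a homotopy from $Y_0$ to $Y$ that is stationary near $T$.

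Near $T$, the field $Y_0=Z$ is regular. By Theorem \ref{thm:coron}, we may take $Y_0$ regular everywhere.

Continue with the linear homotopy from $Y$ to $Y_1$. It has no zeros because both fields increase $h$, and it is stationary near $\mathcal S$. Altogether, we have a smooth homotopy $Y_s$, $s\in[0,1]$, of nowhere-zero fields from the regular field $Y_0$ to $Y_1$, stationary near $\mathcal S$.

\subsection{Restoring the Constraint}

Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ near the even integers and to $1$ near the odd integers. Put $Y'(p)=Y_{\chi(h(p))}(p)$.

On each of the disjoint open sets $\big(\Sigma\times(2i,2i+2)\big)\setminus\mathcal S$, $i\in\mathbb Z$, the homotopy $Y_{s\chi(h)}$ is stationary outside a compact subset. Apply Theorem \ref{thm:conj} on each of them. This gives a diffeomorphism $\varphi'$ of $\cU_*$ such that $Y'$ is regular for $\varphi'^*\cD$.

Apply the theorem again, now for $\varphi'^*\cD$, to the homotopy $Y_{\chi(h)+s(1-\chi(h))}$ on the sets $\big(\Sigma\times(2i-1,2i+1)\big)\setminus\mathcal S$. This gives a diffeomorphism $\varphi''$. The composition $\varphi=\varphi'\circ\varphi''$ is the identity near $\mathcal S$ and changes $h$ by less than $4$. The field
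\[
\cX=\varphi_*Y_1
\]
is admissible.

The function $h\circ\varphi^{-1}$ is a height function, and its derivative along $\cX$ is positive. Since $\varphi$ is the identity near $\mathcal S$, property \eqref{eq:capture} also holds for $\cX$, and $\cX=Z$ on $\mathcal S$. So every trajectory satisfies
\[
p(t+t_0)=\Gamma(v,t)\qquad\text{for all large }t,
\]
for some $t_0$ and $v$. In particular it exists for all positive times, and Proposition \ref{prop:tube} gives \eqref{eq:follow}. This solves Problem \ref{prob}.

Finally, take a locally finite partition of unity $\chi_i$ on $\cU_*$ with compact supports. Choose $\epsilon_i\in(0,1]$ so small that $\sum\epsilon_i\chi_i\cX$ converges in $C^\infty$ on $M$, and put $f=\sum\epsilon_i\chi_i$. Then $f\cX$ extends smoothly by zero, and has the same orbits as $\cX$ in $\cU_*$. The sets $\cP\cup\{h\circ\varphi^{-1}\ge c\}$ form a forward-invariant neighborhood basis of $\cP$. All orbits in $\cU$ converge to $\cP$, and the points outside $\cU$ are fixed. Hence $\cP$ is asymptotically stable with basin $\cU$. \qed

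\section*{Appendices}

\subsection*{A. Replacing a Plan by an Embedded Curve}

Choose finitely many admissible fields $W_i$ that span $\cD$. Admissible curves are then the solutions of $\dot c=\sum u_iW_i(c)$ with $u\in L^1_{\mathrm{loc}}$. Call a solution \emph{controllable} on $[a,b]$ if the endpoint map $u\mapsto c(b)$, with $c(a)$ fixed, is a submersion at its control. The genericity of such controls is well known \cite{Coron94,Sontag}; a short argument is included below.

\begin{lem}\label{lem:core}
Let $n\ge3$, let $\cD$ be completely non-holonomic, and let $\cP$ be as in Assumption \ref{ass}.2. Let $\gamma$ and $\eta_j$ be normalized as in Section \ref{sec:tube}. Then there is a smooth admissible injective immersion $c:[0,\infty)\to\cU_*$, controllable on each $[j,j+1]$, with $\dev_j(c,\gamma)<\eta_j/2$.
\end{lem}
\begin{proof}
We first work on a compact time interval, with smooth controls and a free initial point.

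Controllability on a subinterval $[a,b]$ is an open condition. To see that it is dense, consider a small open set of perturbations of the control, supported in $(a,b)$. Pick one at which the endpoint map has its largest rank $\varrho$. A suitable $\varrho$-dimensional family through it is mapped onto a submanifold $N$. By maximality of the rank, the tangent spaces of $N$ are the full images of the differential. Variations concentrated near $b$ show that these images contain $\cD$. So all brackets of admissible fields are tangent to $N$, and $\varrho=n$. By Baire's theorem, solutions controllable on all subintervals are dense.

The map $(c(0),u)\mapsto c(t)$ is a submersion. The map $(c(0),u)\mapsto\dot c(t)$ is transverse to the zero section of $\cD$, as variations concentrated near $t$ show. Both $\cP$ and the zero section have codimension at least $2$. Parametric transversality, applied to a finite-dimensional family, therefore gives a nearby immersed solution that misses $\cP$.

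All solutions near this one are injective on intervals of some fixed length $\delta$. Take one that is controllable on all subintervals. At it, the maps $(c(0),u)\mapsto(c(s),c(t))$ are submersions for $t-s\ge\delta$. Since $n>2$, another small perturbation removes all double points. So embedded solutions that miss $\cP$ and are controllable on each unit interval $[i,i+1]$ form an open dense set.

By Chow's theorem, points near $\gamma(j)$ are joined to it by short admissible curves. Hence there is $\delta_j>0$ such that from any point within $\delta_j$ of $\gamma(j)$, some admissible arc on $[j,j+1]$ ends at $\gamma(j+1)$ and has $\dev_j(\cdot,\gamma)<\eta_j/2$. For this arc, run the short curve quickly and then run $\gamma$ in the remaining time.

Suppose $c$ has been defined on $[0,j]$, has the required properties there, and ends within $\delta_j$ of $\gamma(j)$. Append such an arc. Approximate its control in $L^1$ by a smooth extension of the previous control, so closely that the bound on $\dev_j$ persists and the endpoint is within $\delta_{j+1}$ of $\gamma(j+1)$. Then perturb on $[0,j+1]$ into the open dense set above.

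All requirements on a compact interval are open. If the successive perturbations decrease fast enough, the curves converge in $C^\infty$ on compact intervals, and the limit still satisfies all of them.
\end{proof}

\subsection*{B. Proof of Proposition \ref{prop:three}}

By Lemma \ref{lem:core}, there is a circulating plan that is a properly embedded Legendrian ray in $\cU_*$. Tie a small Legendrian trefoil into it in each of a sequence of disjoint Darboux balls $B_i\subset\cU_*$ tending to $\cP$, and call the result $\gamma$. Choose a thin closed tubular neighborhood $N$ of $\gamma$ such that each $N\cup B_i$ is contractible and each $E_i=\overline{B_i\setminus N}$ is a trefoil exterior. Choose the $\eta_j$ so small that a curve satisfying \eqref{eq:follow} eventually lies in the interior of $N$ and runs to its end.

Suppose Problem \ref{prob} has a solution. Its height function and its orbits identify $\cU_*$ with $\Sigma\times\R$. Here $\Sigma$ is a torus, since $\cU_*\simeq T^2$. In the universal cover $\R^3$, a lifted orbit $\ell$ is a vertical line, so $\pi_1(\R^3\setminus\ell)=\mathbb Z$.

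Fix an orbit. Its tail lies inside $N$, and the rest of it stays away from $\cP$. For large $i$ it therefore misses $E_i$, and has intersection number $\pm1$ with a meridian disc of $N$ in $B_i$. Lift $N\cup B_i$ together with the orbit. The meridian $\mu\subset\partial E_i$ then links $\ell$ once.

Linking numbers with $\ell$, and with a copy of $\mu$ pushed into $E_i$, map $\pi_1(\partial E_i)$ injectively into $\mathbb Z^2$. So the torus $\partial E_i$ is $\pi_1$-injective on the side of $\R^3\setminus\ell$ outside $E_i$. It is also $\pi_1$-injective in $E_i$, because the trefoil is knotted. By van Kampen's theorem, the nonabelian group $\pi_1(E_i)$ embeds in $\pi_1(\R^3\setminus\ell)=\mathbb Z$. This is a contradiction. \qed

\end{document}
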